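# Three-Round Group Testing for Target Detection and Localization in Noisy Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the problem of locating and estimating $k$ point targets from linear measurements whose noise grows with the size of the measured region. It gives a short proof of the main recovery theorem of Iwen and Tewfik for this model. The targets may have arbitrary signs, and the noise may have an unknown mean and any distribution of finite variance. The proof applies one non-adaptive estimator three times, to successively smaller sets. It needs no binary search, no treatment of separate sign cases, and no number theory.

The resulting measurement bound is smaller than the original one in every term. In particular, three rounds of measurement suffice to outperform every non-adaptive method on sufficiently sparse and noisy signals.

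## 1 Introduction

We consider the recovery of a sparse signal from measurements corrupted by clutter. A radar beam collects noise from the whole region it illuminates, so narrowing the beam makes each observation more accurate. Iwen and Tewfik [1] showed that an adaptive search can exploit this effect to use fewer measurements than non-adaptive Gaussian ensembles require. Our purpose is to give a simpler proof of their main result, Theorem 4 of [1].

The original proof reduces the problem to that of a single target. Targets are isolated in residue classes modulo random primes, which calls for the Chinese Remainder Theorem and estimates on the size of primes. Two noisy binary searches, one for each sign, are run in every class. A further procedure chooses between their answers and estimates the amplitude.

Later work refined the bisection method for centered Gaussian noise [2], [3]. The simplest multiple-target argument known to us is that of Malloy and Nowak [3]. It recovers the support of a non-negative signal with $O(k\log N)$ measurements, but its guarantee of exact recovery for signed signals takes on the order of $k^2$ measurements, because entries can cancel. The work closest to ours in method is that of Haupt, Baraniuk, Castro and Nowak [4], who combine sparse random sketches with the repeated discarding of coordinates from distilled sensing [5]. That work also concerns centered Gaussian noise.

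The ingredients used here are known. Our estimator is a form of the median-of-buckets sketch of [6], [7], and the subtraction of a neighboring bucket appears in [8]. The idea of sketching, discarding, and sketching again comes from [4]. Keeping a prescribed number of the best candidates is standard in bandit problems [9], [10], and has recently been combined with balanced random pools under sub-Gaussian noise [11]. A coarse search followed by a fine search and a validation step was used for one target with binary observations in [12]. Our contribution is to arrange these ideas so that two short lemmas prove the full theorem of [1].

The model is that of [1]. The signal is a sum of at most $k$ spikes,

$$f(x)=\sum_j C_j\,\delta(x-x_j),\qquad C_j\in\mathbb R,\quad x_j\in[0,1],$$

whose positions are more than $1/N$ apart. Measuring a set $\mathcal I\subseteq[0,1]$ at time $t$ returns

$$m_{\mathcal I}(t)=\int \mathbb I_{\mathcal I}\, f\,dx+\int \mathbb I_{\mathcal I}\,d\mathcal P(t). \tag{1}$$

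Each measurement uses a fresh, independent copy of the noise process $\mathcal P$. Disjoint sets of equal length receive independent, identically distributed noise of finite variance. The noise over $[0,1]$ has variance $\sigma^2$ and unknown mean $\mu$.

Fix a magnitude $C_{\min}>0$, a tolerance $\alpha\in(0,\frac12)$, and a success probability $p\in(0,1)$. Throughout, we write

$$\rho=\sigma^2/C_{\min}^2,\qquad \beta=1-p,\qquad \log x=\max\{1,\log_2x\}.$$

All implied constants are absolute. The task is to locate every spike with $|C_j|\ge C_{\min}$ to within $1/(2N)$, and to estimate its amplitude to within $\alpha C_{\min}$, with probability at least $p$. Theorem 4 of [1] accomplishes this with

$$O\left(\Big(k\log^2N\cdot\log_k(k\log_kN)+\rho+\frac{\rho}{N\alpha^2}\Big)\Lambda^2\right),\qquad \Lambda=\log\frac{k\,\log^2\!\big(\frac{k\log N}{\beta}\big)\log^2N}{\beta}, \tag{2}$$

measurements. Our main result, Theorem 3, obtains the same guarantee from a simpler algorithm with

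$$O\left(k\log\frac{kN}{\beta}+\rho\log\frac{k\log N}{\beta}+\frac{\rho}{N\alpha^2}\log\frac k\beta\right) \tag{3}$$

measurements. Since $\log\frac{k\log N}{\beta}\le\Lambda$ and $\log\frac{kN}{\beta}\le2\Lambda\log N$, each term of Equation 3 is at most a constant times the corresponding term of Equation 2.

Section 2 states the consequences for support recovery in Gaussian noise. Section 3 analyzes the estimator, and Section 4 uses it to prove the main theorem. Section 5 concludes.

## 2 Results and Discussion

In this section $f=\sum_{i=1}^N f_i\phi_i$ is $k$-sparse in an orthonormal basis $\Phi=\{\phi_i\}$, and $C_{\min}$ is the smallest magnitude of a nonzero coefficient. A test function $\mathcal M$ in the span of $\Phi$ returns $\langle\mathcal M,f\rangle$ plus fresh $\mathcal N(0,\|\mathcal M\|_2^2\,\sigma^2/N)$ noise.

The first result is a lower bound of a standard kind (compare [1], [13]). It serves only as a benchmark and is not used in the proof of the main theorem.

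**Theorem 1.** *Let $1\le k<N$. Suppose that $m\le\frac{\rho}{3}\ln(N-k+1)$ test functions are chosen non-adaptively, possibly at random. Then every decoder fails to recover the support with probability at least $1/6$ for some $f$ having exactly $k$ nonzero coefficients, all equal to $C_{\min}$.*

*Proof:* See Appendix A. □

Since $N-k+1\ge N/k$, this contains Theorem 1 of [1]. The second result is a special case of our main theorem.

**Theorem 2.** *Let $N\ge3$ and $1\le k\le N$. Three rounds containing a total of*

$$O\big(k\log N+\rho\log(k\log N)\big)$$

*measurements suffice to recover $\operatorname{supp}(f)$ exactly, and every coefficient to within $C_{\min}/4$, with probability at least $1-1/\log N$.*

*Proof:* See Section 4.4. □

When $\rho=\Omega(k\log N)$, this count is $O(\rho\log(k\log N))$. It therefore contains Theorem 2 of [1], which assumes $\rho=\Omega(k\ln^3N)$ and has a squared logarithm. If in addition $k=\log^{O(1)}N$, then $O(\rho\log\log N)$ adaptive measurements suffice, while non-adaptive methods need $\Omega(\rho\log N)$.

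The reason for the gain is as follows. Testing all locations in a region of length $s$, each with error probability $\eta$, costs about $(k+\rho s)\log(1/\eta)$ measurements. A single round must have $s=1$ and $\eta$ of order $1/N$ at most, and so pays $\rho\log N$. However, a much larger $\eta$ is enough to shrink the region to length $1/\log N$. On the smaller region, the factor $s$ cancels the factor $\log N$.

## 3 Single Round Estimation

Set $B=16k$ and divide $[0,1]$ into $M=BN$ intervals of equal length, called *cells*. Each cell contains at most one spike. Let $a_i$ be the amplitude of the spike in cell $i$, or $0$ if there is none. At most $k$ of the $a_i$ are nonzero.

The noise contributions of the cells are identically distributed and pairwise independent, so each has mean $\mu/M$ and variance $\sigma^2/M$. Measuring the union of a set $A$ of cells therefore returns

$$\sum_{i\in A}a_i+\xi,\qquad \mathbb E[\xi]=\frac{\mu|A|}{M},\qquad \operatorname{Var}[\xi]\le\frac{\sigma^2|A|}{M}. \tag{4}$$

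We use only Equation 4 and the freshness of the noise in each measurement.

Algorithm 1 estimates all the amplitudes in a set of cells at once. It splits the set into $B$ random groups of equal size and compares each group with the next. The subtraction removes the unknown mean.

---

**Algorithm 1** ESTIMATE$(S,\epsilon,\eta)$

**Input:** A set $S$ of $Bn$ cells, an accuracy $\epsilon>0$, an error probability $\eta\in(0,1)$

**Output:** An estimate $\hat a_i$ for each $i\in S$

1. Let $r=1+\lfloor16\sigma^2n/(M\epsilon^2)\rfloor$, and let $T$ be the least odd integer with $T\ge8\ln(1/\eta)$.
2. For $t=1,\dots,T$, independently:
   - Split $S$ uniformly at random into groups $G_1,\dots,G_B$ of $n$ cells each.
   - For each $b$, let $Y_b$ be the average of $r$ measurements of $G_b$.
   - For each $b$ and each $i\in G_b$, set $Z_{i,t}=Y_b-Y_{b+1}$, with indices modulo $B$.
3. Return $\hat a_i=\operatorname{median}(Z_{i,1},\dots,Z_{i,T})$ for each $i\in S$.

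---

All the measured sets can be drawn in advance, so one call is one round of measurement.

**Lemma 1.** *Algorithm 1 uses $O\big((k+\frac{\sigma^2n}{N\epsilon^2})\log\frac1\eta\big)$ measurements, and $\mathbb P\big[|\hat a_i-a_i|\ge\epsilon\big]\le\eta$ for each $i\in S$.*

*Proof:* The number of measurements is $TBr\le16T\big(k+\frac{\sigma^2n}{N\epsilon^2}\big)$.

Fix $i\in S$ and a trial $t$, and let $G_b$ be the group containing $i$. Any other given cell of $S$ lies in $G_b\cup G_{b+1}$ with probability $\frac{2n-1}{Bn-1}\le\frac2B$. Thus, except with probability at most $2k/B=1/8$, every cell other than $i$ in these two groups has amplitude zero. In that case $Z_{i,t}=a_i+W$, where $W$ is the noise in $Y_b-Y_{b+1}$.

Given any partition, Equation 4 shows that $W$ has mean zero and variance at most $2\sigma^2n/(Mr)\le\epsilon^2/8$. Chebyshev's inequality gives $\mathbb P[|W|\ge\epsilon]\le1/8$. Hence

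$$\mathbb P\big[|Z_{i,t}-a_i|\ge\epsilon\big]\le1/4.$$

If the median is off by at least $\epsilon$, then so are more than half of the $T$ independent trials. By Hoeffding's inequality, this has probability at most $e^{-2T(1/4)^2}=e^{-T/8}\le\eta$. □

## 4 Multiple Spike Targeting

Call cell $i$ *significant* if $|a_i|\ge C_{\min}$. We use Algorithm 1 twice to discard cells while retaining the significant ones, and once more to estimate the amplitudes that remain.

### 4.1 Discarding Cells

**Lemma 2.** *Let $S$ be a set of $Bn$ cells, and let $n'$ be an integer with $1\le n'\le n$. Run* ESTIMATE$(S,C_{\min}/2,\eta)$ *and keep the $Bn'$ cells with the largest $|\hat a_i|$, breaking ties arbitrarily. The probability that a significant cell of $S$ is discarded is at most $(k+2n/n')\,\eta$.*

*Proof:* Call cell $i$ *misjudged* if $|\hat a_i-a_i|\ge C_{\min}/2$. By Lemma 1, the probability that some significant cell is misjudged is at most $k\eta$. The expected number of misjudged cells is at most $Bn\eta$. By Markov's inequality, their number exceeds $Bn'/2$ with probability at most $2n\eta/n'$.

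Suppose neither event occurs. Then every significant cell has $|\hat a_i|>C_{\min}/2$. Any cell satisfying this inequality either has nonzero amplitude or is misjudged. There are at most $k+Bn'/2\le Bn'$ such cells, so all of them are kept. □

The lemma requires no independence between the estimates of different cells. We can now state the full procedure.

---

**Algorithm 2** THREE ROUND RECOVERY

**Input:** $k$, $N$, $\sigma$, $C_{\min}$, $\alpha$, and $\beta=1-p$

**Output:** Estimated spike positions and amplitudes

Let $S_0$ be the set of all $BN$ cells, and let $n_1=\lceil N/\log N\rceil$.

1. Run ESTIMATE$\big(S_0,\ C_{\min}/2,\ \beta/(9k\log N)\big)$. Let $S_1$ be the $Bn_1$ cells with the largest $|\hat a_i|$.
2. Run ESTIMATE$\big(S_1,\ C_{\min}/2,\ \beta/(9kN)\big)$. Let $S_2$ be the $B$ cells of $S_1$ with the largest $|\hat a_i|$.
3. Run ESTIMATE$\big(S_2,\ \alpha C_{\min},\ \beta/(3B)\big)$. For each $i\in S_2$ with $|\hat a_i|>C_{\min}/2$, output the midpoint of cell $i$ together with $\hat a_i$.

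---

### 4.2 Bounding the Required Measurements

**Theorem 3.** *Fix $\alpha\in(0,\frac12)$, $p\in(0,1)$, and $C_{\min}>0$. Let $f$ consist of at most $k$ spikes more than $1/N$ apart, measured as in Equation 1. With probability at least $p$, Algorithm 2 outputs, for every spike with $|C_j|\ge C_{\min}$, a pair $(\tilde x_j,\tilde C_j)$ satisfying*

$$|\tilde x_j-x_j|\le\frac1{2N},\qquad|\tilde C_j-C_j|\le\alpha C_{\min},$$

*and every pair it outputs approximates a distinct spike of $f$ in this sense. The number of measurements is always bounded by Equation 3.*

*Proof:* We apply the lemmas to each round conditionally on the preceding rounds. By Lemma 2, the first and second rounds discard a significant cell with probabilities at most

$$(k+2\log N)\frac{\beta}{9k\log N}\le\frac\beta3\qquad\text{and}\qquad(k+2N)\frac{\beta}{9kN}\le\frac\beta3,$$

respectively. By Lemma 1, the probability that one of the $B$ final estimates is off by at least $\alpha C_{\min}$ is at most $\beta/3$.

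Thus, with probability at least $p$, the set $S_2$ contains every significant cell, and all final errors are smaller than $\alpha C_{\min}<C_{\min}/2$. Every significant cell is then reported, and no empty cell is reported. The midpoint of a reported cell is within $1/(2M)\le1/(2N)$ of its spike.

The three calls have $n=N$, $n=n_1\le2N/\log N$, and $n=1$. By Lemma 1, their total cost is

$$O\left((k+\rho)\log\frac{k\log N}\beta+\Big(k+\frac\rho{\log N}\Big)\log\frac{kN}\beta+\Big(k+\frac\rho{N\alpha^2}\Big)\log\frac k\beta\right).$$

Since $\log\frac{kN}{\beta}\le2\log N\cdot\log\frac k\beta$, this gives Equation 3. □

### 4.3 Discussion

The proof of the main theorem is now complete. As in [1], the measurement budget is set using $k$, $C_{\min}$, and $\sigma$, and an upper bound on $\sigma$ may be used in its place. Spikes smaller than $C_{\min}$ are allowed. Both proofs measure sets shorter than $1/N$ when estimating amplitudes, which is why the term $\rho/(N\alpha^2)$ carries no factor of $k$.

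The simplification has a computational price. Our first round forms an estimate for each of the $16kN$ cells. The algorithm of [1] can run in time sublinear in $N$ when bisecting and measuring a set have unit cost. That observation, made in Section 4.3 of [1], is not part of its Theorem 4, and we do not reproduce it.

If more rounds are allowed, the same two lemmas remove the $\log\log N$ from the second term of Equation 3. This gives, for signed signals and finite-variance noise, the $\log(k/\beta)$ dependence obtained in [3] for non-negative signals and Gaussian noise.

**Corollary 1.** *The guarantee of Theorem 3 can be achieved with*

$$O\left(k\log\frac{kN}\beta+\Big(\rho+\frac\rho{N\alpha^2}\Big)\log\frac k\beta\right)$$

*adaptive measurements.*

*Proof:* Let $q=12k/\beta$, $q_0=1$, and $q_t=q^{2^{t-1}}$ for $t\ge1$, so that $q_t\ge q^t$. Put $n_t=\lceil N/q_t\rceil$, and let $\tau\ge1$ be least with $q_\tau\ge N$. Replace the first two steps of Algorithm 2 by rounds $t=1,\dots,\tau$, where round $t$ applies Lemma 2 with $\eta=q_t^{-2}$ to pass from $Bn_{t-1}$ cells to $Bn_t$ cells. Exactly $B$ cells remain for the final step.

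Since $k\le q_t$ and $n_{t-1}/n_t\le q_t$, the probability of discarding a significant cell is at most $\sum_{t\ge1}3/q_t\le6/q\le\beta/2$. The final step has the same cost as before and fails with probability at most $\beta/3$.

For $t\le\tau$ we have $q_{t-1}\le N$, and hence $n_{t-1}\le2N/q_{t-1}$. Round $t$ therefore costs $O\big((k+\rho/q_{t-1})\,2^t\log q\big)$. The terms containing $k$ sum to $O(k\log q_\tau)$, where $q_\tau\le\max\{q,N^2\}$. The terms containing $\rho$ sum to $O(\rho\log q)$, because $q_{t-1}\ge12^{t-1}$. □

### 4.4 A Special Case: Gaussian Noise in an Orthonormal Basis

*Proof of Theorem 2:* Let $N'=\lceil N/B\rceil$ and $M=BN'$, so that $N\le M\le N+16k\le17N$. Put $a_i=f_i$ for $i\le N$, and $a_i=0$ for $N<i\le M$. To measure $A\subseteq\{1,\dots,M\}$, use the test function $\sum_{i\in A,\,i\le N}\phi_i$. The noise has mean zero and variance at most $\sigma^2|A|/N\le17\sigma^2|A|/M$.

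Equation 4 thus holds with $17\sigma^2$ in place of $\sigma^2$. Run Algorithm 2 on these $M$ indices, with $N'$ in place of $N$, with $\alpha=1/4$, and with $\beta=1/\log N$. Every nonzero coefficient is significant. By the proof of Theorem 3, with probability at least $1-\beta$ the reported indices are exactly $\operatorname{supp}(f)$ and their estimates have the required accuracy. Equation 3 becomes $O(k\log N+\rho\log(k\log N))$. □

## 5 Conclusion

The recovery theorem of [1] follows from one fact: the noise cost of a random group test is proportional to the length of the region tested. A first round shortens that region by a factor of $\log N$, a second reduces it to $16k$ cells, and a third estimates their amplitudes. The argument uses only the inequalities of Chebyshev, Hoeffding, and Markov, and it improves the original measurement bound.

## A Proof of Theorem 1

We use the usual argument behind Fano's inequality, with $k-1$ elements of the support held fixed. We may assume that the test functions $\mathcal M_1,\dots,\mathcal M_m$ are nonzero. Define

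$$w_i=\sum_{j=1}^m\mathbb E\left[\frac{\langle\mathcal M_j,\phi_i\rangle^2}{\|\mathcal M_j\|_2^2}\right],\qquad\text{so that}\qquad\sum_{i=1}^Nw_i=m.$$

Let $U$ consist of $k-1$ indices with the largest $w_i$. Over the remaining $n=N-k+1\ge2$ indices, the average of $w_i$ is at most $m/N$.

Let $Q$ be the joint law of the test functions, the observations, and the decoder's randomness when the signal is $C_{\min}\sum_{u\in U}\phi_u$. For $i\notin U$, let $P_i$ be this law when $C_{\min}\phi_i$ is added to the signal. Given the test functions, the observations are independent Gaussians. The Kullback–Leibler divergence is therefore

$$D(P_i\|Q)=\frac{Nw_i}{2\rho}.$$

For any bounded measurable $g$, Jensen's inequality gives

$$\mathbb E_{P_i}[g]-D(P_i\|Q)=\mathbb E_{P_i}\left[\ln\Big(e^g\frac{dQ}{dP_i}\Big)\right]\le\ln\mathbb E_Q[e^g].$$

Let $E_i$ be the event that the decoder outputs $U\cup\{i\}$. Taking $g=(\ln n)\,\mathbb I_{E_i}$ yields

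$$P_i(E_i)\ln n\le\frac{Nw_i}{2\rho}+\ln\big(1+(n-1)Q(E_i)\big).$$

Now average over $i\notin U$. The events $E_i$ are disjoint and the logarithm is concave, so

$$\Big(\frac1n\sum_{i\notin U}P_i(E_i)\Big)\ln n\le\frac m{2\rho}+\ln\Big(2-\frac1n\Big)\le\Big(\frac16+\frac23\Big)\ln n.$$

The last step uses $m\le\frac\rho3\ln n$ and the inequality $(2-1/n)^3\le n^2$, valid for all integers $n\ge2$. Hence $P_i(E_i)\le5/6$ for some $i\notin U$, as required. □
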